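\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{A Short Proof of Levitin-Polyak Well-posedness\\ for Uniquely Solvable Split Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A problem is well-posed when it has exactly one solution and increasingly accurate approximate solutions must approach it. Dey, Gibali and Reich showed that, for monotone split equilibrium problems in finite-dimensional spaces, unique solvability is equivalent to Levitin-Polyak well-posedness by perturbations. We give a short direct proof of their theorem, which needs no boundedness step, no rescaling and no subsequences. The proof allows the second of the two spaces to be an arbitrary Banach space. An example shows that the first space has to be finite-dimensional.
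\end{abstract}

\section{Introduction}\label{Sec:1}

Well-posedness expresses the requirement that a point which almost solves a problem should lie close to its solution. For minimization problems the notion goes back to Tykhonov \cite{Tyk}. Levitin and Polyak \cite{LP} admitted approximate solutions which slightly violate the constraints, and Zolezzi \cite{Zol} allowed the problem itself to vary with a parameter. Combining these two features leads to Levitin-Polyak (LP) well-posedness by perturbations. An account of the theory for minimization problems is given in \cite{DZ}. For variational inequalities, see Lucchetti and Patrone \cite{LuP} and Fang et al.\ \cite{FHY}.

The equilibrium problems of Blum and Oettli \cite{BO} include both minimization problems and variational inequalities. In the split framework of Censor et al.\ \cite{CGR}, two problems posed in different spaces are linked by a linear operator. Linking two equilibrium problems gives the split equilibrium problem studied by He \cite{He}. Its data are real Banach spaces $E_1$ and $E_2$, nonempty, closed and convex sets $C\subset E_1$ and $Q\subset E_2$, a bounded linear operator $A:E_1\to E_2$, and bifunctions $f:E_1\times E_1\to\mathbb{R}$ and $g:E_2\times E_2\to\mathbb{R}$. The problem SEP$(f,g,C,Q)$ asks for a pair $(x^*,y^*)$ satisfying
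\begin{equation}\label{SEP}
\begin{cases}
x^*\in C,\quad y^*\in Q,\quad y^*=Ax^*,\\
f(x^*,a)\geq 0\quad\forall a\in C,\\
g(y^*,b)\geq 0\quad\forall b\in Q.
\end{cases}
\end{equation}

Hu and Fang \cite{HF} investigated LP well-posedness by perturbations for split variational inequalities, and Dey, Gibali and Reich \cite{DGR} carried the notion over to problem \eqref{SEP}. Their main theorem \cite[Theorem 8]{DGR} states that, in finite dimensions and under conditions (i)--(v) below, it is equivalent to unique solvability. Their proof has two stages. First, an approximating sequence is shown to be bounded: otherwise it is rescaled onto a unit sphere, and a cluster point is shown to satisfy each relation in \eqref{SEP}, contrary to uniqueness. Second, these relations are needed again for the cluster points of the sequence itself. Dey, Vetrivel and Xu \cite[Theorem 4.1]{DVX} use the same two stages for the unperturbed problem. For split multivalued variational inequalities, Dey and Reich \cite[Theorem 8]{DR} replace the first stage by a boundedness assumption.

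In the present paper we prove the theorem of \cite{DGR} without either stage. We regard the coupling error $y-Ax$ as one more perturbation parameter, so that $x$ is the only unknown. Given a sphere around the solution, we then combine finitely many of the inequalities of the problem into one convex function. A sublevel set of this function confines all sufficiently good approximate solutions to the inside of the sphere.

The ingredients are classical. Lemma \ref{Lem:2} is the argument of Minty \cite{Min} in its form for bifunctions (see \cite{BO} and \cite[Lemma 3]{DGR}). Compactness of a sphere and convexity along a segment also underlie the first stage in \cite{DGR}. Confining a convex or connected set by a boundary which it cannot cross is a familiar device in the theory of set convergence; compare \cite[Chapter 4]{RW}. Finite subsystems and right-hand side perturbations are standard in the study of convex inequality systems; see, for instance, \cite{CLP,Iof}. Our contribution is the way these tools are combined, and none of the cited results is used in the proofs.

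The plan of the paper is the following. Section \ref{Sec:2} contains the definitions and assumptions. In Section \ref{Sec:3} we introduce test functions and record their properties. In Section \ref{Sec:4} we prove the theorem, extend it to bounded solution sets and give a counterexample in infinite dimensions. Section \ref{Sec:5} sums up.

\section{Preliminaries}\label{Sec:2}

In this section we recall the setting of \cite{DGR}. The data $E_1$, $E_2$, $C$, $Q$ and $A$ are as above, and $S$ stands for the solution set of \eqref{SEP}. We write $d(x,C):=\inf_{a\in C}\|x-a\|$. By the triangle inequality, the distance to a nonempty convex set is a convex and $1$-Lipschitz function.

Let $M$ be a closed ball with center $p^*$ in a normed space of parameters. The perturbations are described by functions $\tilde f:M\times E_1\times E_1\to\mathbb{R}$ and $\tilde g:M\times E_2\times E_2\to\mathbb{R}$ with $\tilde f(p^*,\cdot,\cdot)=f$ and $\tilde g(p^*,\cdot,\cdot)=g$.

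\begin{definition}
Let $\epsilon\geq 0$ and $p\in M$. A pair $(x,y)\in E_1\times E_2$ is an \emph{$\epsilon$-solution at $p$} if
\begin{equation}\label{ASEP}
\begin{cases}
d(x,C)\leq\epsilon,\quad d(y,Q)\leq\epsilon,\quad \|y-Ax\|\leq\epsilon,\\
\tilde f(p,x,a)\geq-\epsilon\quad\forall a\in C,\\
\tilde g(p,y,b)\geq-\epsilon\quad\forall b\in Q.
\end{cases}
\end{equation}
Thus $S$ consists of the $0$-solutions at $p^*$. We call $\{(x_n,y_n)\}$ a \emph{generalized approximating sequence} if each $(x_n,y_n)$ is an $\epsilon_n$-solution at $p_n$, for some sequences $p_n\to p^*$ in $M$ and $0<\epsilon_n\to0$.
\end{definition}

\begin{definition}
Problem \eqref{SEP} is \emph{LP well-posed by perturbations} if it has exactly one solution and all generalized approximating sequences converge to it. It is so \emph{in the generalized sense} if $S\neq\emptyset$ and each generalized approximating sequence has a cluster point in $S$.
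\end{definition}

From now on we assume the hypotheses on $\tilde f$ and $\tilde g$ made in \cite[Theorem 8]{DGR}. For $\tilde f$ they read as follows.
\begin{itemize}
\item[(i)] $f$ is hemicontinuous: $\limsup_{t\to0^+}f((1-t)x+tc,c)\leq f(x,c)$ for all $x,c\in C$.
\item[(ii)] $\tilde f(p,\cdot,\cdot)$ is monotone: $\tilde f(p,x,a)+\tilde f(p,a,x)\leq0$ for all $p\in M$ and $x,a\in E_1$.
\item[(iii)] $\tilde f(p,a,\cdot)$ is convex for all $p\in M$ and $a\in E_1$.
\item[(iv)] $f(a,a)\geq0$ for all $a\in C$.
\item[(v)] $\tilde f(\cdot,a,\cdot)$ is continuous on $M\times E_1$ for all $a\in E_1$.
\end{itemize}
The same five conditions are imposed on $\tilde g$, with $E_2$ and $Q$ in place of $E_1$ and $C$.

\section{Approximate solutions and test functions}\label{Sec:3}

In this section we introduce a family of convex functions which are small at approximate solutions and which detect every point that is not a solution.

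\begin{definition}
A \emph{test function} is a function $h(p,q,x)$ on $M\times E_2\times E_1$ which is the maximum of a nonempty finite selection of the functions
\begin{equation}\label{Test}
d(x,C),\qquad d(Ax+q,Q),\qquad \tilde f(p,a,x)\ \ (a\in C),\qquad \tilde g(p,b,Ax+q)\ \ (b\in Q).
\end{equation}
\end{definition}

\begin{lemma}\label{Lem:1}
Every test function $h$ is continuous, and is convex in $x$. If $(x,y)$ is an $\epsilon$-solution at $p$, then $h(p,y-Ax,x)\leq\epsilon$.
\end{lemma}

\begin{proof}
For the functions \eqref{Test}, continuity follows from (v), convexity from (iii), and the inequality from \eqref{ASEP} and (ii). All three properties pass to finite maxima.
\end{proof}

\begin{lemma}\label{Lem:2}
If $(x,Ax)\notin S$, then $h(p^*,0,x)>0$ for some test function $h$.
\end{lemma}

\begin{proof}
If $x\notin C$ or $Ax\notin Q$, take the corresponding distance function. Otherwise, either $f(x,c)<0$ for some $c\in C$, or $g(Ax,c)<0$ for some $c\in Q$. In the first case, (i) gives $t\in(0,1)$ such that $a:=(1-t)x+tc\in C$ satisfies $f(a,c)<0$. By (iv) and (iii),
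\[
0\leq f(a,a)\leq(1-t)f(a,x)+tf(a,c)<(1-t)f(a,x),
\]
so the test function $\tilde f(p,a,x)$ will do. In the second case, argue in the same way with $g$, $Q$ and $Ax$.
\end{proof}

\section{Well-posedness and unique solvability}\label{Sec:4}

In this section we prove the main theorem. When $E_2$ is also finite-dimensional, it is \cite[Theorem 8]{DGR}.

\begin{theorem}\label{Thm:main}
Let $E_1$ be finite-dimensional, let $E_2$ be any real Banach space, and let $\tilde f$ and $\tilde g$ satisfy {\rm(i)--(v)}. Then SEP$(f,g,C,Q)$ is LP well-posed by perturbations if and only if it has a unique solution.
\end{theorem}

\begin{proof}
Necessity is part of the definition. For sufficiency, let $S=\{(x^*,Ax^*)\}$, fix $r>0$ and put $\Sigma:=\{x\in E_1:\|x-x^*\|=r\}$.

By Lemma \ref{Lem:2}, the open sets $\{h>\eta\}$, where $h$ is a test function and $\eta>0$, cover the compact set $\{(p^*,0)\}\times\Sigma$. One of these sets suffices: take the maximum of the functions and the minimum of the numbers in a finite subcover. Since an open set contains a uniform neighborhood of each of its compact subsets, there is a neighborhood $V$ of $(p^*,0)$ in $M\times E_2$ such that, for this $h$ and this $\eta$,
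\begin{equation}\label{Barrier}
h>\eta\quad\text{on }V\times\Sigma.
\end{equation}

Let $\{(x_n,y_n)\}$ be a generalized approximating sequence and put $q_n:=y_n-Ax_n$. Then $(p_n,q_n)\to(p^*,0)$, and Lemma \ref{Lem:1} gives
\[
h(p_n,q_n,x_n)\leq\epsilon_n\to0
\qquad\text{and}\qquad
h(p_n,q_n,x^*)\to h(p^*,0,x^*)\leq0.
\]
Hence, for all large $n$, the convex set $\{x\in E_1:h(p_n,q_n,x)\leq\eta\}$ contains both $x^*$ and $x_n$ and, by \eqref{Barrier}, does not meet $\Sigma$. This forces $\|x_n-x^*\|<r$. As $r$ is arbitrary, $x_n\to x^*$, and therefore $y_n=Ax_n+q_n\to Ax^*$.
\end{proof}

\begin{remark}
The metric characterization \cite[Theorem 4]{DGR} is not needed above. For completeness, here is its proof in condensed form; it requires neither (i)--(v) nor finite dimension. Let $S(\epsilon)$ be the set of all $\epsilon$-solutions at parameters $p\in M$ with $\|p-p^*\|\leq\epsilon$. A sequence $\{u_n\}$ is a generalized approximating sequence exactly when $u_n\in S(\delta_n)$ for some $0<\delta_n\to0$ (take $\delta_n=\max\{\epsilon_n,\|p_n-p^*\|\}$). So all such sequences converge to a given $u^*\in S$ if and only if
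\[
\rho(\epsilon):=\sup_{u\in S(\epsilon)}\|u-u^*\|\to0\quad\text{as }\epsilon\to0.
\]
Now $S\subset S(\epsilon)$ and $\rho(\epsilon)\leq\operatorname{diam}S(\epsilon)\leq2\rho(\epsilon)$. Thus LP well-posedness by perturbations holds if and only if $S\neq\emptyset$ and $\operatorname{diam}S(\epsilon)\to0$.
\end{remark}

In the proof of Theorem \ref{Thm:main}, uniqueness served only to ensure that $(x,Ax)\notin S$ for $x\in\Sigma$. This observation yields the corresponding result for problems with several solutions.

\begin{corollary}
Under the assumptions of Theorem \ref{Thm:main}, SEP$(f,g,C,Q)$ is LP well-posed by perturbations in the generalized sense if and only if $S$ is nonempty and bounded.
\end{corollary}

\begin{proof}
Every sequence in $S$ is a generalized approximating sequence, so well-posedness in the generalized sense makes $S$ nonempty and compact.

Conversely, pick $(x^*,Ax^*)\in S$ and $r>0$ such that $\|x-x^*\|<r$ whenever $(x,Ax)\in S$. Given a generalized approximating sequence, the proof of Theorem \ref{Thm:main} shows that $\|x_n-x^*\|<r$ for large $n$. Along a subsequence, therefore, $x_n$ tends to some $z$ and $y_n\to Az$. By Lemma \ref{Lem:1}, $h(p^*,0,z)\leq0$ for every test function $h$. By Lemma \ref{Lem:2}, $(z,Az)\in S$.
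\end{proof}

The next example shows that Theorem \ref{Thm:main} fails in every infinite-dimensional space $E_1$, whatever $E_2$ and $A$ may be. It adapts the well-known fact that, in infinite dimensions, a convex function with a unique minimizer need not be Tykhonov well-posed (see \cite{DZ}).

\begin{example}\label{Ex:1}
Let $F$ be a closed, separable and infinite-dimensional subspace of $E_1$, and let $\{e_k\}$ be dense in the unit sphere of $F$. By the Hahn-Banach theorem, there are $\ell_k\in E_1^*$ with $\|\ell_k\|=\ell_k(e_k)=1$. Define a continuous seminorm on $E_1$ by
\[
\varphi(x):=\sum_{k=1}^\infty2^{-k}|\ell_k(x)|.
\]
Each unit vector $x\in F$ satisfies $\|x-e_k\|<1$, and hence $\ell_k(x)>0$, for some $k$. So $\varphi>0$ on $F\setminus\{0\}$.

Let $C$ be the closed unit ball of $F$, let $Q=E_2$, and put
\[
\tilde f(p,x,a):=\varphi(a)-\varphi(x),\qquad \tilde g:=0.
\]
Conditions (i)--(v) hold, and $S=\{(0,0)\}$ because $0$ is the only minimizer of $\varphi$ on $C$. Since $F$ is infinite-dimensional, for each $n$ it contains a unit vector $x_n$ with $\ell_1(x_n)=\dots=\ell_n(x_n)=0$. Then $\varphi(x_n)\leq2^{-n}$, so $(x_n,Ax_n)\in C\times Q$ is a $2^{-n}$-solution at $p^*$. As $\|x_n\|=1$, this sequence does not converge to $(0,0)$.
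\end{example}

\section{Conclusion}\label{Sec:5}

We have derived the theorem of Dey, Gibali and Reich from one finite covering of a sphere and the convexity of a sublevel set. The same argument characterizes well-posedness in the generalized sense by the nonemptiness and boundedness of the solution set.

It is asked in \cite[Section 6]{DGR} whether the theorem remains true in infinite-dimensional Banach spaces. By Theorem \ref{Thm:main} and Example \ref{Ex:1}, it is true for a given pair of spaces $(E_1,E_2)$ precisely when $E_1$ is finite-dimensional. The example involves neither perturbations nor violated constraints, so it also gives a negative answer to the Hilbert space question in \cite[Section 5]{DVX}.

\end{document}
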